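# Transforming Markov Equivalent Directed MAGs with Two Arrowheads Held Fixed Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Spirtes (2005) proved that any two Markov equivalent directed maximal ancestral graphs (MAGs) are joined by a sequence of equivalence-preserving changes of one mark. They conjectured that the marks shared by the two graphs need never be touched. That would make the characterization usable under background knowledge, as it is for DAGs.

This paper determines how many shared marks can always be held fixed in directed MAGs. The answer is one. More generally, all shared tails can be kept together with all shared arrowheads at one vertex, using linearly many changes in the number of edges. With two arrowheads held fixed, deciding whether a sequence exists is PSPACE-complete, and the worst-case length of a shortest sequence on $n$ vertices is $2^{\Theta(n)}$. Allowing $o(n^2)$ marks to change at once does not restore connectivity. With nothing held fixed, computing the length of a shortest sequence is NP-hard.

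## 1 INTRODUCTION

Chickering (1995) connected any two Markov equivalent directed acyclic graphs (DAGs) by equivalence-preserving edge reversals. His sequence reverses only edges on which the two DAGs disagree. So the members of a class that satisfy given background knowledge about edges are connected among themselves, and can be listed by local moves (Wienöbst et al. 2023).

For models with latent confounders, Zhang and Spirtes (2005) and Tian (2005) identified the changes of one mark that preserve equivalence of directed MAGs. Zhang and Spirtes showed that these changes connect every class. Their sequence may alter a shared mark and later restore it, and they conjectured that such detours can be avoided. If so, every class restricted by knowledge of some marks, in the sense of Venkateswaran and Perković (2024), would also be connected.

We show where this strengthening stops. Say that a sequence *protects* a mark if it never changes it. For directed MAGs with $n$ vertices and $e$ edges we prove the following.

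- All shared tails, together with all shared arrowheads at any one vertex, can be protected using at most $4e$ changes (Theorem 1).
- The members having two given arrowheads can fall into two groups that are $\Omega(n^2)$ marks apart (Theorem 2).
- With nothing protected, the least number of changes is NP-hard to compute. The reduction also gives explicit failures of the conjecture (Theorem 3).
- Deciding whether two shared arrowheads can be protected is PSPACE-complete. When they can, $2^{\Omega(n)}$ changes may be needed (Theorem 4), and $2^{O(n)}$ always suffice (Theorem 1).

The closest earlier result is due to Wang and Zhou (2026). They proved that it is NP-hard to decide whether two given arrowheads occur together in some member of a class. In our problem two such members are given, and the question is whether one can be reached from the other. We borrow two ideas from their reduction: encoding choices by the arrowheads at two linked source vertices, and the gadget called an extension below. We add a simulation of sequences of choices by sequences of mark changes, in both directions, and the matching positive result.

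The rest of this section fixes notation and lists the graphical facts we cite. Section 2 contains the proofs, and section 3 discusses their scope.

### 1.1 DIRECTED ANCESTRAL GRAPHS

Our graphs have at most one edge between two vertices, either directed ($\to$) or bi-directed ($\leftrightarrow$). Each end of an edge carries a **mark**, which is a tail or an arrowhead. We write $X \ast\!\!\to Y$ for an edge **into** $Y$, that is, with an arrowhead at $Y$. The ends of a bi-directed edge are **spouses**. A graph is **ancestral** if $X\ast\!\!\to Y$ implies that $Y$ is not an ancestor of $X$.

An interior vertex of a path is a **collider** if both of its edges on the path are into it. A **collider path** is a path all of whose interior vertices are colliders; a single edge qualifies. It is **inducing** if each interior vertex is an ancestor of an endpoint. An ancestral graph is **maximal** exactly when no inducing path joins two non-adjacent vertices (Richardson and Spirtes 2002). We call such a graph a **DMAG**.

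Write $\mathcal H\le\mathcal G$ if the two graphs have the same adjacencies and every arrowhead of $\mathcal H$ is in $\mathcal G$. Given a linear order of the vertices, an arrowhead is **forward** if it is at the later end of its edge. The order is **topological** for $\mathcal G$ if $\mathcal G$ has all forward arrowheads. A vertex set is **parent-closed** if it contains the parents of its elements.

### 1.2 MARKOV EQUIVALENCE AND MARK CHANGES

DMAGs with the same m-separations are **Markov equivalent**. A **member** is a DMAG in the equivalence class under discussion. An arrowhead is **invariant** if all members have it.

A path on three vertices is **unshielded** if its ends are non-adjacent. A path $\langle X,W_1,\dots,W_r,V,Y\rangle$ with $r\ge1$ is **discriminating** for $V$ if $X,Y$ are non-adjacent and each $W_i$ is a collider and a parent of $Y$.

**Proposition 1** (Spirtes and Richardson 1996). *Markov equivalent DMAGs share their adjacencies and unshielded colliders. If a path is discriminating for $V$ in two of them, then $V$ is a collider on it in both or in neither.*

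**Definition 1 (transformation).** *A **transformation** is a sequence of Markov equivalent DMAGs in which consecutive graphs differ in one mark. Each step is a **legitimate** change, and the **length** is the number of steps.*

**Definition 2 (blocking path).** *A **blocking path** for an edge $P\to Q$ is a collider path $\langle X,W_1,\dots,W_r,P\rangle$, $r\ge0$, that is into $P$, such that each $W_i$ is a parent of $Q$, and $X$ is neither $Q$ nor adjacent to $Q$.*

These are the paths that make an edge visible in the sense of Zhang (2008b).

**Proposition 2** (Zhang and Spirtes 2005, Lemmas 1 and 2; Tian 2005). *Let $P\to Q$ be an edge of a DMAG.*

*(a) Changing it to $P\leftrightarrow Q$ is legitimate if and only if it has no blocking path and there is no other directed path from $P$ to $Q$.*

*(b) If $P$ and $Q$ have the same spouses, and the same parents apart from $P$, then the edge can be reversed by two legitimate changes.*

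Part (a) rewords conditions (t1)–(t3) of Zhang and Spirtes. Blocking paths with $r=0$ are the violations of (t2). Given (t1), the others are the violations of (t3).

**Proposition 3** (Zhang 2008a, Theorem 2, without selection variables). *Call an edge **open** if it has no invariant arrowhead. Give every other edge exactly its invariant arrowheads. Direct the open edges so that they form no directed cycle and no unshielded collider. The result is a member.*

## 2 TRANSFORMATION WITH PROTECTED MARKS

Section 2.1 collects three tools, and section 2.2 proves the upper bounds. Section 2.3 gives one construction, from which section 2.4 derives all the lower bounds.

### 2.1 ADDING ARROWHEADS

The first lemma isolates an argument from the proof of Theorem 1 of Zhang and Spirtes (2005). The second is essentially Lemma 1 of Tian (2005).

**Lemma 1.** *Let $\mathcal G,\mathcal G'$ be Markov equivalent DMAGs. If a blocking path for $P\to Q$ in $\mathcal G$ is also a collider path into $P$ in $\mathcal G'$, then $P\to Q$ is in $\mathcal G'$.*

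**Proof:** Put $W_{r+1}=P$. We show by induction that $W_i\to Q$ is in $\mathcal G'$. The path $\langle X,W_1,\dots,W_i,Q\rangle$ is unshielded if $i=1$, and is discriminating for $W_i$ in both graphs if $i>1$. So $W_i$ is a non-collider on it in $\mathcal G'$, as it is in $\mathcal G$. The preceding edge is into $W_i$, which gives $W_i\to Q$. $\square$

**Lemma 2.** *In a DMAG, suppose $B\to C$ has no blocking path, and $\langle V_0,\dots,V_k,B\rangle$ is a collider path into $B$ that avoids $C$. Then $\langle V_0,\dots,V_i,C\rangle$ is a collider path into $C$ for some $i$.*

**Proof:** If every $V_i$ is a parent of $C$, take $i=0$. Otherwise take the last $V_i$ that is not. It is adjacent to $C$, since $\langle V_i,\dots,B\rangle$ is not blocking. The edge is not $C\to V_i$, for then the vertex after $V_i$ on the path would be an ancestor of $V_i$. Hence $V_i\leftrightarrow C$. $\square$

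**Lemma 3.** *Let $\mathcal H$ be a DMAG and $\mathcal K\ge\mathcal H$ an ancestral graph. Assume one of the following.*

*(a) $\mathcal K\le\mathcal G$ for a DMAG $\mathcal G$ equivalent to $\mathcal H$.*

*(b) Whenever $P\to Q$ in $\mathcal H$ is bi-directed in $\mathcal K$, and $\langle X,W_1,\dots,W_r,P\rangle$ is a collider path into $P$ in $\mathcal K$ whose interior vertices are parents of $Q$ in $\mathcal H$, the vertex $X$ is $Q$ or is adjacent to $Q$.*

*Then $\mathcal K$ is a DMAG equivalent to $\mathcal H$, and some transformation from $\mathcal H$ to $\mathcal K$ only adds arrowheads.*

**Proof:** Suppose we have reached a member $\mathcal J\ne\mathcal K$ with $\mathcal H\le\mathcal J\le\mathcal K$. Among the directed edges of $\mathcal J$ that are bi-directed in $\mathcal K$, choose $P\to Q$ with its ends closest in a topological order of $\mathcal J$. Any other directed path from $P$ to $Q$ would consist of edges with closer ends. It would survive in $\mathcal K$, which is impossible because $\mathcal K$ is ancestral.

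A blocking path for $P\to Q$ in $\mathcal J$ contradicts (b) directly. Under (a), it gives $P\to Q$ in $\mathcal G$ by Lemma 1, contradicting $\mathcal K\le\mathcal G$. So adding the arrowhead at $P$ is legitimate, and we repeat. $\square$

In particular, two members comparable under $\le$ are joined by changing each differing mark once.

### 2.2 MARKS THAT CAN ALWAYS BE PROTECTED

We transform one graph into another by sorting a topological order of the first into one of the second.

**Lemma 4.** *Let $\mathcal G,\mathcal G'$ be Markov equivalent DMAGs with topological orders $\pi,\pi'$. Let $\mathcal N$ be a possibly empty family of sets that are parent-closed in both graphs. Suppose any two vertices ordered differently by $\pi$ and $\pi'$ lie in the same sets of $\mathcal N$.*

*Then some transformation from $\mathcal G$ to $\mathcal G'$ of length at most $4e$ protects all shared tails, protects all arrowheads forward in both orders, and keeps every set of $\mathcal N$ parent-closed.*

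**Proof:** Call the arrowhead at $B$ on an edge between $B$ and $C$ **required** if it is invariant, or if some set of $\mathcal N$ contains $C$ but not $B$. The sets of $\mathcal N$ are parent-closed in any graph that has all required arrowheads. For an order $\rho$, let $\mathcal K_\rho$ have exactly the required arrowheads and those forward in $\rho$. Then $\mathcal K_\pi\le\mathcal G$ and $\mathcal K_{\pi'}\le\mathcal G'$.

*Step 1. If $\mathcal K_\rho\le\mathcal J$ for a member $\mathcal J$, then $\mathcal K_\rho$ is a member.*

Direct the open edges along $\rho$. They form no unshielded collider, since $\mathcal J$ would have that collider and its arrowheads would be invariant. Proposition 3 gives a member $\mathcal H_\rho\le\mathcal K_\rho$. Each non-invariant arrowhead of $\mathcal H_\rho$ is forward and lies on a directed edge.

Suppose $B$ is a proper ancestor of $C$ in $\mathcal K_\rho$. Then $B$ precedes $C$, it is an ancestor of $C$ in $\mathcal H_\rho$, and it lies in every set of $\mathcal N$ that contains $C$. So an edge between them has no forward or required arrowhead at $B$. Thus $\mathcal K_\rho$ is ancestral, and Lemma 3(a) applies.

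*Step 2. Suppose $\mathcal K_\rho$ is a member containing $P\to Q$, where $Q$ immediately follows $P$ in $\rho$ and lies in the same sets of $\mathcal N$. Suppose also that in $\pi'$ the vertex $P$ comes after $Q$ and after all its $\rho$-predecessors. Then adding the arrowhead at $P$ is legitimate.*

There is no other directed path from $P$ to $Q$, as they are consecutive. The graph $\mathcal G'$ has $Q\ast\!\!\to P$, and it has every arrowhead that $\mathcal K_\rho$ has at $P$. By Lemma 1, no blocking path consists of a single edge.

Suppose a longer blocking path starts at $X$. Then $\mathcal K_\rho$ has no edge $X\ast\!\!\to P$. Let $\mathbf W$ be the set of parents of $Q$ in $\mathcal K_\rho$ other than $P$. They all precede $P$ in $\rho$. Call a path **good** in a graph if it is a collider path between $X$ and $P$ with non-empty interior contained in $\mathbf W$. So $\mathcal K_\rho$ has a good path.

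We claim that $\mathcal H_\rho$ has one too. By Lemma 3, pass from $\mathcal K_\rho$ to $\mathcal H_\rho$ by dropping arrowheads legitimately. A step can spoil the current good path only by turning one of its edges $B\leftrightarrow C$ into $B\to C$, with $B$ interior. Apply Lemma 2 to the part of the path on the side of $B$ away from $C$, and continue from $C$ as before. This gives a collider path between $X$ and $P$ on a subset of the old vertices. It is good unless $C$ is an endpoint adjacent to the other endpoint.

The dropped arrowhead is not invariant, so there are two cases.

- $C$ precedes $B$. Then $C$ precedes $P$.
- Some $N\in\mathcal N$ contains $C$ but not $B$. Since $B\to Q$ is in $\mathcal K_\rho$, we get $Q\notin N$, and so $P\notin N$.

In both cases $C\ne P$, and any edge between $C$ and $P$ is into $P$ in $\mathcal K_\rho$. So if $C=X$, it is not adjacent to $P$. This proves the claim.

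Take a shortest good path $\langle X,W_1,\dots,W_r,P\rangle$ in $\mathcal H_\rho$. We check that its arrowheads at interior vertices are invariant. Those on bi-directed edges are. So is the one at $W_r$ on the last edge, which is not forward. Suppose the one at $W_1$ on the first edge is not invariant. Then that edge is $X\to W_1$ and is forward, so $X$ precedes $P$ and is not adjacent to $P$. The collider at $W_1$ must be shielded, so $r\ge2$ and $X$ is adjacent to $W_2$. Now $X\to W_1\leftrightarrow W_2$ forces $X\ast\!\!\to W_2$, and skipping $W_1$ gives a shorter good path, a contradiction.

Hence this path is a collider path in both $\mathcal K_\rho$ and $\mathcal G'$. It is into $P$ in both, because $W_r$ precedes $P$ in $\rho$ and in $\pi'$. Lemma 1 gives $P\to Q$ in $\mathcal G'$, a contradiction.

*Step 3. The transformation.*

Go from $\mathcal G$ to $\mathcal K_\pi$ by dropping arrowheads, and set $\rho=\pi$. While $\rho\ne\pi'$, let $P$ be the last vertex of $\pi'$ outside the longest common suffix of the two orders. Let $Q$ be its successor in $\rho$, and swap them to get $\rho'$. This removes one disagreement with $\pi'$ and creates none. So $\pi$ and $\pi'$ order $P,Q$ differently, and no pair is swapped twice.

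If $P,Q$ are non-adjacent, then $\mathcal K_{\rho'}=\mathcal K_\rho$. Otherwise make their edge bi-directed, using Step 2 if it is not so already. The resulting member is $\ge\mathcal K_{\rho'}$ and differs from it in at most one mark. By Step 1 we may move on to $\mathcal K_{\rho'}$. Finally, go from $\mathcal K_{\pi'}$ to $\mathcal G'$ by adding arrowheads.

The three phases take at most $e$, $2e$ and $e$ steps. Every graph visited has the required arrowheads and those forward in both $\pi$ and $\pi'$. Each of its arrowheads occurs in $\mathcal G$ or $\mathcal G'$, so shared tails are protected. $\square$

**Theorem 1.** *Let two Markov equivalent DMAGs share a set of marks, and suppose that all arrowheads in this set are at the vertices $A_1,\dots,A_k$.*

*(a) If $k\le1$, some transformation of length at most $4e$ protects the set.*

*(b) If any transformation protects the set, then one of length less than $(4e+1)2^{kn}$ does.*

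**Proof:** (a) In each graph take a topological order that lists the non-descendants of $A_1$ first (any topological order if $k=0$). The given arrowheads are forward in both orders. Apply Lemma 4 with $\mathcal N$ empty.

(b) The *type* of a member is the list of the descendant sets of $A_1,\dots,A_k$. Consider two members of the same type that have the given marks, and let $\mathcal N$ consist of the complements of these descendant sets. In each graph, sort the vertices lexicographically by their 0/1 vectors of membership in the descendant sets, breaking ties topologically. The two orders are topological and satisfy the hypothesis of Lemma 4. Keeping $\mathcal N$ parent-closed keeps the given arrowheads.

So the two members are joined by at most $4e$ steps that protect the set. A shortest protecting transformation therefore visits each of the at most $2^{kn}$ types at most $4e+1$ times. $\square$

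### 2.3 NETWORKS OF CHOICES

**Definition 3 (network).** *A **network** consists of **hubs** and **couplings**. Each hub has an ordered list of disjoint pairs of **inner cells**. It also has a set of **extensions** $(M,U,V)$, where $M$ is one of its inner cells and $U,V$ are two **outer cells** used in no other extension. A coupling consists of two non-empty sets of cells, its **sides**, one from each of two different hubs.*

**Definition 4 (selection).** *A **selection** for a hub is a set $s$ of its cells such that*

*(s1) $s$ contains at most one cell of each pair; and*

*(s2) for each extension, $U,V\in s$ implies $M\in s$.*

*Selections $s,s'$ for different hubs are **compatible** if every coupling between these hubs has a side contained in $s\cup s'$. A **configuration** consists of pairwise compatible selections, one per hub.*

A **base graph** of the network has the following vertices and directed edges.

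| Vertex | Parents |
|---|---|
| a source $A_h$ for each hub $h$ | none |
| each inner cell of $h$ | $A_h$ and the cells of all earlier pairs of $h$ |
| $R$ and $S$, for each extension $(M,U,V)$ of $h$ | $M$ |
| the cell $U$ of that extension | $A_h$, all inner cells of $h$, and $R$ |
| the cell $V$ of that extension | $A_h$, all inner cells of $h$, and $S$ |
| $T$, for each coupling | the cells of both sides |
| a sink $Z_h$ for each hub $h$ | all vertices other than sinks |

In addition, the vertices $R,S$ of each extension are joined by a directed edge, its **switch**, which may point either way. Any two outer cells of the same hub are spouses. Note that two cells of a hub are non-adjacent only if they form a pair.

A base graph is ancestral, since it is acyclic and the proper descendants of an outer cell are coupling vertices or sinks. It is also maximal. On an inducing path between non-adjacent vertices, the first interior vertex must be an ancestor of the far endpoint. So there are at least two interior vertices, and they are outer cells. The far endpoint is then a coupling vertex or a sink, but no edge from such a vertex is into an outer cell.

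By Proposition 2(b), all base graphs of a network lie in one class. For a member $\mathcal G$ of this class, let $s_h(\mathcal G)$ be the set of cells $C$ of $h$ with $C\ast\!\!\to A_h$. The **lock** of $h$ is the arrowhead at $A_h$ on the edge between $A_h$ and $Z_h$.

**Lemma 5.** *For every member $\mathcal G$, the set $s_h(\mathcal G)$ is a selection. If $\mathcal G$ has the locks of two hubs $g$ and $h$, then $s_g(\mathcal G)$ and $s_h(\mathcal G)$ are compatible.*

**Proof:** The two cells of a pair form an unshielded non-collider with $A_h$. This gives (s1).

The rest uses two observations. First, let $C\notin s_h(\mathcal G)$ be a cell of $h$, and let $Y$ be a child of $C$ of type $R$, $S$ or $T$ in a base graph. Since $\langle A_h,C,Y\rangle$ is an unshielded non-collider, $A_h\to C\to Y$ is in $\mathcal G$. Second, if such a $Y$ is adjacent to a vertex $X$ with $X\ast\!\!\to A_h$, then $X\ast\!\!\to Y$, because $\mathcal G$ is ancestral.

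Suppose (s2) fails for $(M,U,V)$. Then $U\ast\!\!\to R$ and $V\ast\!\!\to S$. Both $\langle U,R,S\rangle$ and $\langle V,S,R\rangle$ are unshielded non-colliders, so the switch has two tails, which is impossible. (This is the argument of Wang and Zhou.)

Suppose each side of a coupling between $g$ and $h$ has an unselected cell. The two locks give $Z_g\ast\!\!\to T$ and $Z_h\ast\!\!\to T$. This is an unshielded collider that the base graphs lack. $\square$

For the converse, let $s$ be a selection for $h$. Say that $s$ **exposes** the following vertices:

- $A_h$ and the cells of $h$ outside $s$;
- $R$ and $S$, for each extension of $h$ with $M\notin s$;
- $T$, for each coupling with a side in $h$ that is not contained in $s$.

In a base graph, each child of an exposed vertex is exposed, is in $s$, or is a sink. Let $E(s)$ be the set of directed edges from exposed vertices to $s\cup\{Z_h\}$. It does not depend on the switches.

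A base graph **fits** $s$ if, for each extension with $M\notin s$, the switch is $R\to S$ when $U\in s$ and is $S\to R$ when $V\in s$.

**Lemma 6.** *Let $\Sigma$ be a family of selections, not necessarily covering every hub. Suppose any two for the same hub are nested, any two for different hubs are compatible, and the base graph $\mathcal H$ fits them all. Let $\mathcal K$ result from $\mathcal H$ by making the edges of $\bigcup_{s\in\Sigma}E(s)$ bi-directed. Then $\mathcal K$ is a member.*

**Proof:** Let $P\to Q$ be in $E(s)$, where $s\in\Sigma$ is a selection for $h$. In $\mathcal K$, every descendant of $P$ is exposed by $s$ or is a sink other than $Z_h$. So $P$ is not an ancestor of $Q$. Since no directed edge has been added, $\mathcal K$ is ancestral.

We verify condition (b) of Lemma 3. Suppose a path as in that condition starts at a vertex $X\ne Q$ that is not adjacent to $Q$.

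*Case 1: $Q=Z_h$.* Then $X$ is another sink. The path together with $P\leftrightarrow Q$ is a bi-directed path between two sinks. Each bi-directed edge of $\mathcal K$ belongs to a hub, either through its outer cells or through one of its selections. By compatibility, no coupling vertex is exposed by selections for two different hubs. So edges belonging to different hubs share no endpoint, and there is no such path.

*Case 2: $Q\in s$.* Let $W$ be the vertex after $X$ on the path. It is a parent of $Q$ in $\mathcal H$, and so has no spouse in $\mathcal H$. If $W\to X$ lies in some $E(s')$, then $s'$ is a selection for $h$ and $X\in s'\cup\{Z_h\}$. As $s,s'$ are nested, $X$ is adjacent to $Q$. So $X$ must be a parent of $W$ in $\mathcal H$.

If $W$ is $A_h$ or an inner cell, its parents are parents of $Q$. Up to symmetry, this leaves $W=R$ and $Q=U$. The only possible spouses of $R$ in $\mathcal K$ are $U$ and $Z_h$, and neither is a parent of $U$. So $R$ is not interior to the path, and $R=P$. Then $M\notin s$ and $U\in s$, so the switch is $R\to S$. Hence $X=M$, which is adjacent to $U$, a contradiction. $\square$

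A **state** is a configuration together with a base graph that fits its selections. Lemma 6 turns a state into a member, the **graph of the state**. This graph has every lock, and its sets $s_h(\cdot)$ are the given selections.

**Lemma 7.** *If two states differ in just one cell or just one switch, their graphs are joined by a transformation that protects every lock.*

**Proof:** If they differ in a cell, apply Lemma 6 to the selections of both states together. The resulting member is $\ge$ both graphs. By Lemma 3(a), we can add arrowheads to reach it and then drop arrowheads to reach the second graph.

If they differ in a switch, both directions fit, so $M\in s$ or $U,V\notin s$. Then either $R,S$ have no spouses, or each has only $Z_h$. Apply Proposition 2(b). $\square$

### 2.4 THE MAIN RESULT

We begin with two consequences that need no extensions, so that the base graph is a DAG. The first shows that larger moves cannot repair Theorem 1(a) for $k=2$.

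**Theorem 2.** *For every $m\ge1$ there are a DAG on $n=4m+6$ vertices and two arrowheads with the following property. The DMAGs that are equivalent to the DAG and have both arrowheads fall into two non-empty groups, and graphs in different groups differ in more than $(n-6)^2/8$ marks.*

**Proof:** Take two hubs, with pairs $\{X_i,\bar X_i\}$ and $\{Y_i,\bar Y_i\}$ for $i\le m$. Couple $\{X_1,\dots,X_m\}$ with $\{Y_1,\dots,Y_m\}$, and couple the two barred sets likewise. There are exactly two configurations: one hub selects all its unbarred cells, and the other all its barred cells. By Lemmas 5 and 6, these split the members having both locks into two non-empty groups.

Suppose the hub with source $A$ selects all $X_i$, and let $i<j$. From $X_j\ast\!\!\to A\to\bar X_i$ we get $X_j\ast\!\!\to\bar X_i$.

We also have $X_i\to\bar X_j$. Otherwise $\bar X_j\ast\!\!\to X_i$. The unshielded non-collider $\langle\bar X_j,X_i,X_j\rangle$ then gives $X_i\to X_j$. Since $A\to\bar X_j$ excludes $X_i\to A$, we have $X_i\leftrightarrow A$. So $\langle\bar X_j,X_i,A,X_j\rangle$ is an inducing path between non-adjacent vertices, contrary to maximality.

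In the other group the same statements hold with the bars exchanged. So in each hub the groups differ in two marks for every $i<j$, and in $2m$ marks at the source. The total is $2m^2+2m>(n-6)^2/8$. $\square$

The second consequence concerns the length of unrestricted transformations.

**Theorem 3.** *Given two Markov equivalent DMAGs and an integer $t$, it is NP-complete to decide whether they are joined by a transformation of length at most $t$. This holds even for classes that contain a DAG.*

**Proof:** Legitimacy can be tested in polynomial time by Proposition 2, so Theorem 1(a) gives membership in NP. We reduce from the feedback vertex set problem for a loopless digraph $F$ (Karp 1972). Let $f$ be the least number of vertices meeting all directed cycles of $F$.

Take a hub with one pair $\{X_h,\bar X_h\}$ for each vertex $h$. For each arc $(g,h)$, couple $\{X_g\}$ with $\{\bar X_h\}$. Let $\mathcal G$ be the graph of the state that selects every $\bar X_h$, and $\mathcal G'$ that of the state that selects every $X_h$. Suppose they differ in $d$ marks. We claim that a shortest transformation has length exactly $d+2f$.

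Given a transformation, let $\mathbf F$ be the set of hubs whose lock is ever dropped. Locks are shared marks, so the length is at least $d+2|\mathbf F|$. Suppose a directed cycle avoids $\mathbf F$. Consider the first step at which some hub $h$ on it stops selecting $\bar X_h$. Its predecessor $g$ on the cycle still selects $\bar X_g$, and so does not select $X_g$. This contradicts Lemma 5. Hence $|\mathbf F|\ge f$.

Conversely, let $\mathbf F$ be a set of $f$ vertices meeting all cycles. Proceed as follows.

1. For each $h\in\mathbf F$, make the edges of $E(\{\bar X_h\})$ directed.
2. Treat the other hubs in a topological order of $F-\mathbf F$. Move each from $\{\bar X_h\}$ through $\emptyset$ to $\{X_h\}$, as in the proof of Lemma 7.
3. For each $h\in\mathbf F$, make the edges of $E(\{X_h\})$ bi-directed.

The selections of the hubs outside $\mathbf F$ stay compatible, so Lemmas 6 and 3 justify every phase. The sets $E(\{\bar X_h\})$ and $E(\{X_h\})$ share only the edge $A_h\to Z_h$. The set $E(\emptyset)$ contains that edge and lies in their union. So each differing mark changes once, the locks of $\mathbf F$ change twice, and nothing else changes. $\square$

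When $F$ is a cycle of length two, this gives two graphs on ten vertices that differ in 12 marks and need 14 changes. So the detours discussed by Zhang and Spirtes cannot always be avoided.

For the main result we use one more fact. A **flip sequence** for a Boolean formula is a sequence of satisfying assignments in which consecutive ones differ in one variable.

**Proposition 4** (Gopalan et al. 2009). *It is PSPACE-complete to decide whether two given satisfying assignments of a 3-CNF formula are joined by a flip sequence.*

**Theorem 4.** *Consider the following problem: given two Markov equivalent DMAGs and two arrowheads that they share, is there a transformation from one to the other that protects both arrowheads?*

*(a) The problem is PSPACE-complete.*

*(b) For every $k\ge1$ there is an instance on $n=62k-23$ vertices where such transformations exist, and each has length at least $2^{k+1}>2^{n/62}$.*

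**Proof:** Let $\varphi$ be a 3-CNF formula with $N$ variables and $m$ clauses. Delete tautological clauses, and repeat literals so that each clause has three positions.

Build a network with two hubs. Hub 1 has a pair $\{x,\neg x\}$ for each variable. For each clause, hub 2 has a pair $\{M,\bar M\}$ and an extension $(M,U,V)$. Call $U,V,\bar M$ the first, second and third **port** of the clause. Couple the $i$th port with the $i$th literal, both as singletons. The base graphs have $2N+9m+4$ vertices. The arrowheads to be protected are the two locks.

Say that a clause **points** to a position if its selected cells and switch are as follows.

| Position | Selected cells | Switch |
|---|---|---|
| 1 | $V,\bar M$ | $S\to R$ |
| 2 | $U,\bar M$ | $R\to S$ |
| 3 | $U,V,M$ | $R\to S$ |

In each row, the only unselected port is the one at that position. For a satisfying assignment $\alpha$, let hub 1 select the true literals, and let every clause point to its first true literal. This is a state. Call its graph $\mathcal G_\alpha$.

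*From transformations to flip sequences.* Take a transformation from $\mathcal G_\alpha$ to $\mathcal G_\beta$ that protects both locks. By (s1) and (s2), no selection contains all three ports of a clause. So by Lemma 5, in every graph visited, the selection of hub 1 is a consistent set of literals that meets every clause.

At each time, give every variable the value of its most recently selected literal. This assignment satisfies $\varphi$, and one mark change alters it in at most one variable. Deleting repetitions gives a flip sequence from $\alpha$ to $\beta$ that is no longer than the transformation.

*From flip sequences to transformations.* A clause can be redirected between any two positions whose literals are selected. Its cells pass through the following sets, in either direction:

- between 1 and 2: $\{V,\bar M\},\ \{\bar M\},\ \{U,\bar M\}$;
- between 1 and 3: $\{V,\bar M\},\ \{V\},\ \{V,M\},\ \{U,V,M\}$;
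- between 2 and 3: $\{U,\bar M\},\ \{U\},\ \{U,M\},\ \{U,V,M\}$.

The switch is reversed at $\{\bar M\}$ in the first line and at $\{U,V,M\}$ in the second, where both directions fit. The port at the remaining position stays selected throughout. So each step is between states, and Lemma 7 applies.

Now let satisfying assignments $\alpha,\beta$ differ in one variable. Every clause has a literal true in both. Point each clause to such a literal. In hub 1, remove the old literal of the variable and add the new one. Then point each clause to its first literal true in $\beta$. This takes $\mathcal G_\alpha$ to $\mathcal G_\beta$ and protects both locks.

(a) The two directions and Proposition 4 give hardness. A transformation can be guessed one graph at a time in polynomial space, so the problem is in PSPACE (Savitch 1970).

(b) Gopalan et al. give formulas that need exponentially long flip sequences. We need such a formula of linear size, so we spell one out.

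Take variables $b_{i,1},\dots,b_{i,4}$ for $i\le k$, with the clauses $\neg b_{i,j+1}\vee b_{i,j}$ for $j\le3$. These encode counters $v_i\in\{0,\dots,4\}$ in unary, and a flip changes one counter by one. For $i<k$ add the clauses

$$b_{i+1,1}\vee\neg b_{i,1},\qquad \neg b_{i+1,4}\vee\neg b_{i,1},\qquad \neg b_{i+1,2}\vee b_{i+1,3}\vee b_{i,4}.$$

They say that $v_i=0$ when $v_{i+1}\in\{0,4\}$, and that $v_i=4$ when $v_{i+1}=2$. Here $N=4k$ and $m=6k-3$, so $n=62k-23$. Let $\alpha$ set all counters to 0, and let $\beta$ differ from it only in having $v_k=4$.

A flip sequence from $\alpha$ to $\beta$ exists by induction on $k$. Move $v_k$ to 1, and run the sequence for the first $k-1$ counters. Move $v_k$ to 3, and run that sequence backwards. Then move $v_k$ to 4.

In any flip sequence, a passage of $v_{i+1}$ between 0 and 4 visits 2. It therefore contains two successive passages of $v_i$ between 0 and 4. So $v_1$ makes at least $2^{k-1}$ passages, each of at least four flips. The two directions above transfer existence and the bound $2^{k+1}$ to $\mathcal G_\alpha$ and $\mathcal G_\beta$. $\square$

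By Theorems 1(b) and 4(b), the worst-case length of a shortest transformation protecting two arrowheads, when one exists, is $2^{\Theta(n)}$. (Isolated vertices fill in the other values of $n$.) If either arrowhead is released, Theorem 1(a) joins the same two graphs in at most $4e$ steps.

## 3 CONCLUSION

The transformational characterization for DMAGs survives background knowledge consisting of any tails and of arrowheads at one vertex. A search or listing procedure that changes one mark at a time can then stay inside the restricted class and still reach all of it.

Two arrowheads, that is, two statements that one variable is not a cause of another, can remove this guarantee. The restricted class may be disconnected even under moves that change a constant fraction of all marks. Two of its members may be connected only by exponentially long sequences. Unless NP = PSPACE, there is no system of polynomial-size, efficiently checkable certificates that they are connected.

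The scope of the theorems differs in one respect. Theorems 2 and 3 hold for classes that contain a DAG, while the classes in Theorem 4 have invariant bi-directed edges. We have not settled the complexity of protecting two arrowheads in a class that contains a DAG. We have also not treated MAGs with undirected edges, where single mark changes can fail to connect a class even with nothing protected (Zhang and Spirtes 2005).
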